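# Given the Gradient Covariance, Privacy Is Nearly Free: Minimax Limits of Geometry-Aware Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware variants of differentially private SGD use the gradient covariance to decide how to clip and where to add noise. We determine how much this information is worth. Given a public matrix that bounds the directional moments of the gradient, we characterize the minimax error of private gradient estimation in every norm. We also characterize the minimax excess risk of private learning on every compact parameter set, for convex or nonconvex losses. Both results hold under pure $\varepsilon$-differential privacy, for every moment order $q\ge2$ and every dimension, up to a factor $\log^2(n\varepsilon)$. They show that $n$ private records are nearly as useful as $n\varepsilon$ non-private ones. For Euclidean error we give efficient Gaussian mechanisms and remove the logarithmic gap. With finite variance, projecting onto the whitening ellipsoid is minimax optimal up to a constant. Clipping by rescaling, as in DP-SGD, AdaClip and GeoClip, can be polynomially worse for every choice of transformation.

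## 1 Introduction

Differentially private SGD (DP-SGD) [1] limits the influence of each record by clipping its gradient, and hides the remaining influence with Gaussian noise. Spherical noise has a cost that grows with the number of parameters, even if the gradients vary in few directions. GeoClip, due to Gilani, Tasnim, Sankar and Kosut [2], extends AdaClip [3] by clipping in a basis built from the gradient covariance $\Sigma$. Its authors minimize the noise subject to a bound on the clipping probability. They obtain a transformation proportional to $\Sigma^{-1/4}$, which beats whitening on that criterion.

The clipping probability, however, is a proxy for accuracy, and rescaling is only one way to bound sensitivity. The underlying question is: *what is the best accuracy that any private algorithm can achieve when it is given the geometry of the gradients?*

Earlier answers cover light tails or spherical geometry. The transformation $\Sigma^{-1/4}$ appears in [4]. Dagan et al. [5] prove it nearly optimal for sub-Gaussian mean estimation in Euclidean norm, and Gaucher et al. [6] show that such dimension-free guarantees require knowing $\Sigma$. Nikolov and Tang [7] characterize unbiased mechanisms on bounded domains. For heavy tails, the work of Barber and Duchi [8] was followed by optimal Euclidean mean estimators under a spherical moment bound [9, 10]. Optimal rates for convex optimization are known under a moment bound on the gradient norm [11, 12]. These heavy-tailed rates grow polynomially with the dimension.

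We answer the question for arbitrary covariance, norm and moment order. Our contributions are as follows.

1. We show that one formula gives the minimax error of private gradient estimation in every norm, up to a squared logarithm (Theorem 1).
2. We show that the same formula governs private learning, even if the loss is nonconvex and the covariance changes with the parameter (Theorem 2).
3. For Euclidean error, we bound the bias of projection onto an ellipsoid (Theorem 3) and find the minimax rate with no logarithmic gap (Theorem 4). This yields dimension-free convergence guarantees (Theorem 5) and removes the sub-Gaussian assumption from [5] (Corollary 2).
4. We prove that no transformation makes clipping by rescaling optimal (Theorem 6).

Several of our tools have precedents. Asi et al. [13] project gradients onto ellipsoids in private adaptive optimization. Błasiok et al. [14] use covering numbers and chaining to release bounded queries. Bartl and Mendelson [15] chain robust scalar estimators without privacy, and Hopkins et al. [10] shrink a Euclidean confidence ball by repeated private selection. Our main additions are a confidence set that combines two different norms and the bias inequality of Theorem 3.

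**Notation.** We write $B_2$ for the Euclidean unit ball and $\|Y\|_{L_q}=(\mathbb E|Y|^q)^{1/q}$. Throughout, $2\le q<\infty$ and $p=q/(q-1)$. The eigenvalues of $\Sigma\succ0$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_j=0$ for $j>d$. We set $G_p(\Sigma)=(\operatorname{Tr}\Sigma^{p/2})^{1/p}$. The letters $c,C$ denote positive universal constants that may change between lines.

## 2 General Framework

A dataset has $n$ records, and neighboring datasets differ in one record. We use $\varepsilon$-DP, $(\varepsilon,\delta)$-DP and $\mu$-Gaussian DP ($\mu$-GDP) [16], with $\varepsilon,\mu\le1$. Privacy must hold on all datasets. Distributional assumptions are used only for accuracy.

The algorithm is given a reference point $a$ and a matrix $\Sigma$. Let $\mathcal P_q(a,\Sigma)$ be the set of laws of a gradient $g\in\mathbb R^d$ such that

$$
\|\langle u,g-a\rangle\|_{L_q}\le\sqrt{u^\top\Sigma u}\qquad\text{for all }u\in\mathbb R^d. \tag{1}
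$$

For $q=2$, this says that $\mathbb E(g-a)(g-a)^\top\preceq\Sigma$. The analysis of GeoClip takes $a$ and $\Sigma$ to be the exact mean and covariance. Condition (1) allows upper bounds, and places the unknown mean in the ellipsoid $a+\Sigma^{1/2}B_2$. For example, it holds with $q=2$ and $a=0$ for a linear predictor with a 1-Lipschitz loss, if $\Sigma$ bounds the second moment of the features.

For a compact set in a metric space, the *entropy number* $e_k$ is the least radius for which $2^{k-1}$ closed balls cover the set. Put $N=n\varepsilon$, assume $N\ge1$, and define

$$
\psi(k)=\sqrt{\frac kn}+\Big(\frac kN\Big)^{1-1/q},\qquad \alpha=\max_{1\le k\le N}\psi(k)\,e_k. \tag{2}
$$

**Theorem 1 (Gradient estimation in any norm).** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $e_k$ be the entropy numbers of $\Sigma^{1/2}B_2$ in this norm. Given $n$ i.i.d. gradients,*

$$
\frac{c}{\sqrt q}\,\alpha\;\le\;\inf_{\hat m\ \varepsilon\text{-DP}}\ \sup_{P\in\mathcal P_q(a,\Sigma)}\big(\mathbb E\|\hat m-\mathbb E_Pg\|^2\big)^{1/2}\;\le\;C\log^2(2N)\,\alpha .
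$$

The estimator maintains a confidence set $\hat m+r\Sigma^{1/2}B_2+\beta B$, where $B$ is the unit ball of the error norm. Each round covers only the ellipsoidal summand by a net and privately selects a net point. This shrinks $r$ while increasing $\beta$ additively. As $r$ falls, fewer records distinguish the candidates, but the net becomes smaller at a matching rate. The proof is in Appendix A.

We next consider learning. The records are i.i.d. continuous losses $f_i:\Theta\to\mathbb R$, and the risk is $F(\theta)=\mathbb E[f_i(\theta)-f_i(\theta_0)]$ for a fixed $\theta_0$. Suppose the losses are continuously differentiable and $\nabla f_i(\theta)$ satisfies (1) with $a=0$ and a continuous public matrix $\Sigma(\theta)$. These matrices define a distance

$$
\rho(\theta,\theta')=\inf_\omega\int_0^1\sqrt{\dot\omega^\top\Sigma(\omega)\dot\omega}\;dt,
$$

where $\omega$ ranges over piecewise smooth paths in $\Theta$ from $\theta$ to $\theta'$. Minkowski's integral inequality gives

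$$
\|f_i(\theta)-f_i(\theta')\|_{L_q}\le\rho(\theta,\theta')\qquad\text{for all }\theta,\theta'. \tag{3}
$$

**Theorem 2 (Learning in any geometry).** *Let $(\Theta,\rho)$ be a compact metric space with entropy numbers $e_k$. With the supremum taken over loss distributions satisfying (3),*

$$
\frac{c}{\sqrt q}\,\alpha\;\le\;\inf_{\hat\theta\ \varepsilon\text{-DP}}\ \sup\ \big(\mathbb EF(\hat\theta)-\min_\Theta F\big)\;\le\;C\log^2(2N)\,\alpha .
$$

*If $\Theta\subset\mathbb R^d$ is convex and $\rho(\theta,\theta')=\|\Sigma^{1/2}(\theta-\theta')\|_2$, the lower bound holds already for differentiable convex losses whose gradients satisfy (1) with $a=0$.*

The proof is in Appendix B. Together, the theorems bound the price of privacy in every geometry.

**Corollary 1 (Privacy is nearly free).** *In both theorems, the $\varepsilon$-DP minimax value with $n$ records is at most $C\sqrt q\log^2(2N)$ times the non-private minimax value with $\lceil n\varepsilon\rceil$ records. For fixed $\Sigma$ and convex $\Theta$, it is also at most*

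$$
C\log^2(2N)\,\frac{w}{\sqrt{n\varepsilon}}.
$$

*Here $w=\mathbb E\|Z\|$ for estimation and $w=\mathbb E\sup_{\theta\in\Theta}\langle Z,\theta\rangle$ for learning, with $Z\sim\mathcal N(0,\Sigma)$.*

*Proof.* Since $q\ge2$ and $N\le n$, we have $\alpha\le2\max_{k\le N}\sqrt{k/N}\,e_k$. The sampling lower bounds in Appendices A and B do not use privacy. Applying them with $\lceil N\rceil$ records gives the first claim. The Sudakov and dual Sudakov inequalities [17, Section 3.3] state that $\sqrt k\,e_k\le Cw$, which gives the second. ∎

**Remark 1.** The public matrix cannot in general be replaced by an $\varepsilon$-DP estimate. Take $q=2$, Euclidean error and $N\ge d$. The rare-record instances of Appendix A with $\Sigma=I$ force error $c\sqrt{d/N}$, since $e_d\ge1/2$ by comparing volumes. Yet each has a second moment of rank one and trace at most one. Knowing that matrix would permit error $C/\sqrt N$. This gap persists as $n\to\infty$.

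## 3 Algorithm Overview

The estimators above search over exponentially large nets. For Euclidean error, a single Gaussian release suffices. From now on, $N=n\mu\ge1$.

Algorithm 1 changes GeoClip in two ways. Its ellipsoid corresponds to the transformation $\Sigma^{-p/4}$. It also moves an outlying gradient to the *nearest point* of the ellipsoid, instead of rescaling it. The short axes then absorb most of the clipping, so an outlier in low-variance directions does little damage in high-variance ones.

> **Algorithm 1: Private gradient descent with projection**
>
> **Require:** losses $f_1,\dots,f_n$, closed convex set $\Theta$, initial point $\theta_0$, steps $T$, learning rate $\eta$, radius $R$, moment order $q$, privacy level $\mu$.
>
> For $t=0,\dots,T-1$:
>
> 1. Obtain $a_t,\Sigma_t$ from public information and earlier releases.
> 2. Set $\Gamma_t\gets R^2G_p(\Sigma_t)^{2-p}\,\Sigma_t^{p/2}$.
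> 3. Center: $x_i\gets\nabla f_i(\theta_t)-a_t$ for each $i$.
> 4. Project: $\bar x_i\gets\Gamma_t(\Gamma_t+z_iI)^{-1}x_i$, with the least $z_i\ge0$ such that $\bar x_i^\top\Gamma_t^{-1}\bar x_i\le1$.
> 5. Release $\tilde g_t\gets a_t+\frac1n(\sum_i\bar x_i+Z_t)$, where $Z_t\sim\mathcal N(0,4T\mu^{-2}\Gamma_t)$.
> 6. Update: $\theta_{t+1}\gets\operatorname{Proj}_\Theta(\theta_t-\eta\tilde g_t)$.

After multiplication by $\Gamma_t^{-1/2}$, the sum in step 5 has sensitivity 2. Each step is therefore $\mu/\sqrt T$-GDP, and the algorithm is $\mu$-GDP by composition [16]. In the eigenbasis of $\Sigma_t$, step 4 is a monotone scalar search costing $O(d)$ per evaluation.

**Theorem 3 (Bias of projection).** *Let $G=G_p(\Sigma)$, $R>0$ and $\Gamma=R^2G^{2-p}\Sigma^{p/2}$. Let $\Pi$ be the Euclidean projection onto $\Gamma^{1/2}B_2$. If the law of $x$ is in $\mathcal P_q(0,\Sigma)$, then*

$$
\|\mathbb E[x-\Pi x]\|_2\le G\,R^{1-q},\qquad \operatorname{Tr}\Gamma=R^2G^2. \tag{4}
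$$

*Consequently, for $n$ i.i.d. gradients satisfying (1), one release with $T=1$ and $R=N^{1/q}$ satisfies*

$$
\mathbb E\|\tilde g-\mathbb Eg\|_2^2\le\frac{\operatorname{Tr}\Sigma}{n}+\frac{5\,G_p(\Sigma)^2}{N^{2-2/q}}. \tag{5}
$$

*For $q=2$ and $R^2=N/7$, the mean squared error is at most $(1+1.16/\mu)\operatorname{Tr}\Sigma/n$.*

The proof is in Appendix C. The trade-off (4) is the same as for clipping one scalar with $L_q$ norm $G$.

**Remark 2.** The exponent in $\Sigma^{-p/4}$ depends on the tails. It gives whitening at $q=2$ and tends to GeoClip's exponent as $q\to\infty$. At $q=2$ and $\mu=1$, the private mean squared error is at most 2.16 times the worst-case value for the sample mean, in every dimension.

**Theorem 4 (Euclidean minimax rate).** *Define*

$$
\Lambda(\Sigma)=\sum_{j\le N}\lambda_j\Big[\frac1n+\frac1j\Big(\frac jN\Big)^{2-2/q}\Big].
$$

*Then*

$$
\frac cq\,\Lambda(\Sigma)\;\le\;\inf_{\hat m\ \mu\text{-GDP}}\ \sup_{P\in\mathcal P_q(a,\Sigma)}\mathbb E\|\hat m-\mathbb E_Pg\|_2^2\;\le\;Cq\,\Lambda(\Sigma).
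$$

*The upper bound is attained by one Gaussian release that takes $O(nd)$ time in the eigenbasis.*

The proof is in Appendix D. For $q=2$, the rate is the average of the top $\lfloor N\rfloor$ eigenvalues.

**Low-rank version.** Apply Theorem 3 to the top $k=\lfloor N\rfloor$ eigendirections and discard the other components of $g-a$. This adds at most $\lambda_{k+1}\le\frac1k\sum_{j\le k}\lambda_j$ to the squared bias. For $q=2$, the result is $O(\Lambda(\Sigma))$, so projection onto the rank-$k$ whitening ellipsoid is minimax optimal up to a constant. A similar spectral cutoff appears for bounded queries in [18].

**Convergence.** As in [2], consider the empirical loss $f=\frac1n\sum_if_i$.

**Theorem 5 (Convergence of Algorithm 1).** *Suppose that at every step the empirical law of the gradients is in $\mathcal P_q(a_t,\Sigma_t)$ and $G_p(\Sigma_t)\le G$.*

*(i) Let $f$ be convex, let $\Theta$ have diameter $D$, and let $\|a_t\|_2\le G$. For $R=N^{1/q}$, $T=\lceil N^{2/p}\rceil$ and a suitable $\eta$, the average iterate satisfies*

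$$
\mathbb Ef(\bar\theta)-\min_\Theta f\le4DG\,N^{-(1-1/q)}.
$$

*This is optimal up to a constant among $\mu$-GDP algorithms, already for $d=1$.*

*(ii) Let $\Theta=\mathbb R^d$, let $\nabla f$ be $\kappa$-Lipschitz, and let $f(\theta_0)-\inf f\le\Delta$. For $\eta\le1/\kappa$,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|_2^2\le\underbrace{\frac{2\Delta}{\eta T}}_{\text{initial gap}}+\underbrace{\frac{4\kappa\eta TR^2G^2}{N^2}}_{\text{noise}}+\underbrace{G^2R^{2-2q}}_{\text{projection bias}}.
$$

*Tuning $\eta T$ and $R$ gives the bound $7G^2\big(\sqrt{\kappa\Delta}/(NG)\big)^{(2q-2)/(2q-1)}$.*

The proof is in Appendix E. Neither bound involves $d$ or an almost-sure bound on the gradients.

**Unknown reference point.** Under approximate DP, the geometry $\Sigma^{-1/4}$ can be used to find $a$.

**Corollary 2.** *Suppose (1) holds with $a=\mathbb Eg$, an arbitrary unknown vector. Let $0<\delta\le1/2$, $n\ge C\ln(2/\delta)/\varepsilon$ and $N=n\varepsilon/\sqrt{\ln(2/\delta)}$. There is a polynomial-time $(\varepsilon,\delta)$-DP estimator such that, with probability at least $0.9$,*

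$$
\|\hat m-\mathbb Eg\|_2^2\le Cq\Big[\Lambda(\Sigma)+\frac{(\operatorname{Tr}\Sigma^{1/2})^2}{N^2}\Big].
$$

The proof is in Appendix F. For $q=2$ and fixed privacy parameters, this matches the nearly optimal sub-Gaussian rate of [5] while assuming only finite variance.

## 4 Comparison with Clipping by Rescaling

DP-SGD, AdaClip and both the full and low-rank forms of GeoClip compute their gradient estimate from a release

$$
Y=\sum_{i=1}^n\frac{M(g_i-b)}{\max(1,\|M(g_i-b)\|_2)}+\mathcal N(0,4\mu^{-2}I). \tag{6}
$$

**Theorem 6 (Limit of rescaling).** *Let $M$ be any matrix with $d$ columns, and let $b\in a+\Sigma^{1/2}B_2$. Every estimator computed from (6) satisfies*

$$
\sup_{P\in\mathcal P_2(a,\Sigma)}\mathbb E\|\hat m-\mathbb E_Pg\|_2^2\ge c\max_{k\le d}\ \min\Big\{\lambda_k,\ \frac{k\sqrt{\lambda_1\lambda_k}}{N}\Big\}.
$$

The proof is in Appendix G. Table 1 compares this bound with projection for power-law spectra.

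*Table 1: Worst-case mean squared error for $q=2$ and $d\ge N$.*

| Spectrum | Rescaling, any $M$ | Low-rank projection (minimax) |
|---|---|---|
| $\lambda_j=j^{-1/2}$ | $\Omega(N^{-2/5})$ | $\Theta(N^{-1/2})$ |
| $\lambda_j=j^{-1}$ | $\Omega(N^{-2/3})$ | $\Theta(N^{-1}\log N)$ |
| $\lambda_j=j^{-3/2}$ | $\Omega(N^{-6/7})$ | $\Theta(N^{-1})$ |

## 5 Conclusions

Given a moment bound on the gradients, the entropy formula (2) determines the limits of private estimation and learning. Privacy then costs little more than replacing $n$ by $n\varepsilon$, in any dimension and any norm. For Euclidean error with finite variance, a small change to GeoClip attains the limit: use the whitening ellipsoid and project onto it.

**Limitations.** Theorems 1 and 2 leave a logarithmic gap, and their algorithms are not efficient. All accuracy guarantees require a valid moment bound, and we do not show that GeoClip's running estimate provides one. Theorem 6 concerns one release under worst-case tails. We report no experiments.

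**Broader impact.** These results quantify the value of public second-order information for private training. An incorrect moment bound can reduce accuracy, but it does not weaken privacy.

## A Proof of Theorem 1

### A.1 Tools

In Appendices A and B, $N=n\varepsilon$. Put $S=\lfloor\log_2N\rfloor$, $L=S+1$ and $\psi_s=\psi(2^s)$. Then

$$
\psi_s\le\psi_{s+1}\le2\psi_s,\qquad\psi_S\ge\tfrac12,\qquad e_{2^s}\le\alpha/\psi_s\quad(0\le s\le S).
$$

We use two published results.

* **Exponential mechanism [19].** Given scores of sensitivity $\Delta$ on a finite set $V$, there is an $\varepsilon'$-DP selection rule with the following guarantee. For every $t>0$, with probability at least $1-e^{-t}$, the selected score exceeds the minimum by at most $2\Delta(\ln|V|+t)/\varepsilon'$.
* **Duality of entropy [20].** Let $\mathsf N(A,B)$ be the least number of translates of $B$ that cover $A$. There are a universal $c>0$ and a universal integer $b_0$ such that $\mathsf N(B^\circ,tB_2)\le\mathsf N(B_2,ctB)^{b_0}$ for every symmetric convex body $B$ with polar $B^\circ$ and every $t>0$.

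**Lemma 1.** *Let $0\le s\le S$ and $\|Y\|_{L_q}\le b/\psi_s$. From $n$ independent copies of $Y$ one can form an estimate $\hat Y$ with sensitivity at most $2b\varepsilon2^{-s}$ such that, for all $x\ge1$,*

$$
\Pr(|\hat Y-\mathbb EY|>3xb)\le2e^{-x2^s}.
$$

*Proof.* Put $k=2^s$, $\tau=b/\psi_s$ and $R=(N/k)^{1/q}$. Average the copies after clamping them to $[-\tau R,\tau R]$. Note that $R^{1-q}=Rk/N=(k/N)^{1/p}$. The sensitivity is $2\tau R/n\le2b\varepsilon/k$, and the bias is at most $\tau R^{1-q}$. By Bernstein's inequality, the fluctuation is at most $\tau(\sqrt{2xk/n}+2Rxk/n)$ outside an event of probability $2e^{-xk}$. Bias and fluctuation sum to at most $3x\tau\psi_s$. ∎

### A.2 Upper bound

After an affine change of coordinates, assume $a=0$ and $\Sigma=I$. Let $B$ be the unit ball of the transformed error norm and $\|\cdot\|_*$ its dual norm. The mean $m$ lies in $B_2$.

**Step 1: stable estimates of linear functionals.** For $k\le N$, put $k'=\lceil k/b_0\rceil$. Duality gives a cover of $B^\circ$ by $2^{b_0(k'-1)}\le2^{k-1}$ Euclidean balls of radius $e_{k'}/c$. Also $\psi(k)\le b_0\psi(k')$. Thus, for a universal $A\ge1$ and each $j\le S$, the set $B^\circ$ has a Euclidean net of size at most $2^{2^j}$ and radius $A\alpha/\psi_j$.

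For $0\le s\le S$, define

$$
U_s=B_2\cap(\psi_s/\alpha)B^\circ .
$$

Scaling the nets assigns to each $u\in U_s$ points $u_s,\dots,u_S$ with $\|u-u_j\|_2\le A\psi_s/\psi_j$. Set $v_s=u_s$ and $v_j=u_j-u_{j-1}$ for $j>s$. Then $\|v_j\|_2\le3A\psi_s/\psi_j$, and $v_j$ takes at most $4^{2^j}$ values as $u$ varies.

Estimate $\langle v_j,m\rangle$ by Lemma 1 at level $j$ with $b=3A\psi_s$. Let $H_s(u)$ be the sum of these estimates over $j=s,\dots,S$. For every $u\in U_s$, its sensitivity is at most

$$
12A\psi_s\varepsilon2^{-s}. \tag{7}
$$

Put $\ell_j=1+L2^{-j}$, so that $\sum_{j\le S}\ell_j\le3L$. Apply Lemma 1 with $x=C\ell_j$, and take a union bound over $s$, $j$ and the values of $v_j$. The remainder satisfies $|\langle u-u_S,m\rangle|\le2A\psi_s$. Hence, with probability at least $1-N^{-2}$,

$$
|H_s(u)-\langle u,m\rangle|\le CL\psi_s\qquad\text{for all }s\le S,\ u\in U_s. \tag{8}
$$

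**Step 2: the estimator.** For a large universal $A'$, set

$$
r_s=A'L\ell_s\psi_s,\qquad\gamma_s=r_s\alpha/\psi_s,\qquad\beta_s=3\sum_{j=s}^S\gamma_j\qquad(0\le s\le S).
$$

Also set $r_{S+1}=1$, $\beta_{S+1}=0$ and $\hat m_{S+1}=0$. We have $r_{s+1}\le2r_s$, and so $r_{s+1}e_{2^s}\le2\gamma_s$.

For $s=S,\dots,0$, cover $\hat m_{s+1}+r_{s+1}B_2$ by sets $v+2\gamma_sB$ with $v\in V_s$ and $|V_s|\le2^{2^s}$. Choose $\hat m_s\in V_s$ by the exponential mechanism with budget $\varepsilon/L$ and score

$$
\hat D_s(v)=\sup_{u\in U_s}\big\{H_s(u)-\langle u,v\rangle-(\beta_{s+1}+2\gamma_s)\|u\|_*\big\}.
$$

The sensitivity of this score is bounded by (7). The $L$ rounds are $\varepsilon$-DP by composition.

**Step 3: the invariant.** With probability at least $1-N^{-2}$, every round selects a score within $CL\ell_s\psi_s$ of its minimum. Assume this event and (8). We prove by downward induction that

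$$
m\in\hat m_s+r_sB_2+\beta_sB. \tag{9}
$$

The claim holds for $s=S+1$. Suppose it holds for $s+1$. Let $D_s$ be the score with $\langle u,m\rangle$ in place of $H_s(u)$. Some $v\in V_s$ has $m-v\in(\beta_{s+1}+2\gamma_s)B$, and therefore $D_s(v)=0$. It follows that $D_s(\hat m_s)\le CL\ell_s\psi_s$. This constant does not depend on $A'$, so we may choose $A'$ to ensure $D_s(\hat m_s)\le r_s$.

If (9) failed, separation would give $u\ne0$ with

$$
\langle u,m-\hat m_s\rangle>r_s\|u\|_2+\beta_s\|u\|_*.
$$

Scale $u$ so that $\max\{\|u\|_2,\alpha\|u\|_*/\psi_s\}=1$. Then $u\in U_s$ and

$$
D_s(\hat m_s)>r_s\|u\|_2+\gamma_s\|u\|_*\ge r_s,
$$

a contradiction. This proves (9).

**Step 4: the error.** By symmetry, $B_2\subset e_1B$, so $r_0B_2\subset\gamma_0B$. Thus (9) gives $\|m-\hat m_0\|\le\gamma_0+\beta_0\le CL^2\alpha$.

Output a point of $B_2$ nearest to $\hat m_0$ in the error norm. This at most doubles the error. On the failure event, which has probability at most $2N^{-2}$, the error is at most $2e_1\le2N\alpha$. The mean squared error is therefore at most $CL^4\alpha^2$.

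### A.3 Lower bound

We use a version of the packing argument [21, 8].

**Lemma 2.** *Let $k\ge1$ be an integer, and let $I$ have more than $2^{\lfloor k/2\rfloor}$ elements. Suppose the events $E_i$, $i\in I$, are disjoint and the laws $Q_i$ satisfy $\int(dQ_i/dQ_0)^2dQ_0\le e^{k/10}$. Then $Q_i(E_i)\le3/4$ for some $i$.*

*Proof.* Some $i$ has $Q_0(E_i)\le1/|I|$. By Cauchy–Schwarz, $Q_i(E_i)^2\le e^{k/10}/(2^{\lfloor k/2\rfloor}+1)\le9/16$. ∎

For $k\le N$, the output laws of an algorithm satisfy the moment hypothesis in each of two constructions.

* **Rare records.** Under instance $i$, each record equals a fixed record $z_i$ with probability $\nu=k/(20N)$, and is zero otherwise. Let $Q_0$ be the output law on the all-zero dataset. For an $\varepsilon$-DP algorithm, group privacy gives $dQ_i/dQ_0\le(1+\nu(e^\varepsilon-1))^n\le e^{k/10}$.
* **Sampling.** Put $\gamma=\sqrt{k/(10n)}$. Each record is a fixed function of a vector $\zeta$. Under instance $i$, either $\zeta\sim\mathcal N(\gamma v_i,I)$ with $v_i\in B_2$, or $\zeta$ consists of independent signs with $\mathbb E\zeta_j=\gamma\mathbf 1\{j=i\}$. Let $Q_0$ correspond to centered $\zeta$. The likelihood ratio of the sample has second moment at most $e^{n\gamma^2}=e^{k/10}$, and no algorithm increases it.

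Fix $k\le N$ and put $t=e_k/2$. A maximal subset $\{v_i\}$ of $B_2$ with pairwise distances greater than $t$ in the error norm is a $t$-cover. It therefore has more than $2^{k-1}\ge2^{\lfloor k/2\rfloor}$ points.

The rare records $z_i=\nu^{-1/q}v_i$ satisfy (1) and have means $\nu^{1/p}v_i$. Applying Lemma 2 to disjoint balls around these means gives error at least $c(k/N)^{1/p}e_k$.

For sampling, take $g=\zeta/(2\sqrt q)$ with $\zeta\sim\mathcal N(\gamma v_i,I)$. A standard normal variable has $L_q$ norm at most $\sqrt q$, so (1) holds. Lemma 2 gives error at least $c\sqrt{k/(qn)}\,e_k$. Taking the larger bound and maximizing over $k$ completes the proof. ∎

## B Proof of Theorem 2

Assume $\alpha>0$, since otherwise $\Theta$ is a single point.

**Upper bound.** For $0\le s\le S$, choose an $(\alpha/\psi_s)$-net $\Theta_s$ of size at most $2^{2^s-1}$. The net $\Theta_0$ is one point. A *chain* is a sequence $\theta^0,\dots,\theta^S$ with $\theta^s\in\Theta_s$ and

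$$
\rho(\theta^s,\theta^{s-1})\le3\alpha/\psi_s.
$$

The nearest net points to a minimizer of $F$ form a chain. By (3), $F$ is 1-Lipschitz, so the endpoint of this chain has excess risk at most $2\alpha$.

For each possible link at level $s$, estimate $F(\theta^s)-F(\theta^{s-1})$ by Lemma 1 with $b=3\alpha$. There are at most $4^{2^s}$ such links. A union bound and integration over $x$ show that the largest error at this level has expectation at most $C\alpha$. Define the *cost* of a chain as the sum of its link estimates. The largest deviation of a cost from $F(\theta^S)-F(\theta^0)$ then has expectation at most $CL\alpha$.

Select the chain one level at a time. At level $s$, the candidates are the points that extend the selected prefix to some chain. Score each candidate by the minimum, over its completions, of the sum of link estimates at levels $s,\dots,S$. This score has sensitivity at most $12\alpha\varepsilon2^{-s}$. The exponential mechanism with budget $\varepsilon/L$ loses at most

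$$
24\alpha L\,2^{-s}(2^s+1)\le48L\alpha
$$

in expectation. These losses telescope, so the expected cost of the final chain exceeds the minimum cost by at most $48L^2\alpha$. Its endpoint is $\varepsilon$-DP and has expected excess risk at most $CL^2\alpha$.

**Lower bound.** Fix $k\le N$ with $e_k>0$, and put $t=e_k/2$. Choose more than $2^{k-1}$ points $\theta_i$ at pairwise distances greater than $t$. Define

$$
\phi_i(\theta)=(t/2-\rho(\theta,\theta_i))_+.
$$

These functions have disjoint supports. Every signed sum of them is 1-Lipschitz. Indeed, if $\phi_i(\theta)>0$ and $\phi_j(\theta')>0$ with $i\ne j$, the triangle inequality gives $\phi_i(\theta)+\phi_j(\theta')\le\rho(\theta,\theta')$.

Use the rare record $-\nu^{-1/q}\phi_i$, or the sampling record $-\sum_j\zeta_j\phi_j$ with independent signs. Both satisfy (3). Outside the support of $\phi_i$, the excess risks are $\nu^{1/p}t/2$ and $\gamma t/2$, respectively. Lemma 2 gives the lower bound $c\psi(k)e_k$.

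**Convex losses.** A linear change of parameter reduces to $\Sigma=I$. For the privacy term, use the rare record

$$
\nu^{-1/q}\sqrt{t^2+\|\theta-\theta_i\|_2^2}.
$$

The resulting gradient satisfies (1). The excess risk is at least $\nu^{1/p}t/10$ whenever $\|\theta-\theta_i\|_2\ge t/2$. Lemma 2 gives $c(k/N)^{1/p}e_k$.

For the sampling term, let $k\le N$ maximize $\sqrt k\,e_k$. Then $e_{\lceil k/2\rceil}\le\sqrt2\,e_k\le3t$. By the pigeonhole principle, a ball of radius $3t$ around some $\theta_*$ contains more than $2^{\lfloor k/2\rfloor}$ of the $\theta_i$. Keep only these points.

Put $z=(\theta-\theta_*)/(6t)$, and let $v_i$ be the value of $z$ at $\theta_i$. The $v_i$ have norm at most $1/2$ and pairwise distances greater than $1/6$. Let $h(z)=\|z\|_2^2/2$ on $B_2$ and $h(z)=\|z\|_2-1/2$ elsewhere. Use the convex loss

$$
\frac{2t}{\sqrt q}\big(\gamma h(z)-\langle\zeta,z\rangle\big),\qquad\zeta\sim\mathcal N(\gamma v_i,I).
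$$

Its gradient in $\theta$ is $(\gamma\nabla h(z)-\zeta)/(3\sqrt q)$, which satisfies (1). The risk is minimized at $z=v_i$. By convexity, its excess is at least $c\gamma t/\sqrt q$ whenever $\|z-v_i\|_2\ge1/12$. Lemma 2 gives $c\sqrt{k/(qn)}\,e_k$, as required. ∎

## C Proof of Theorem 3

The formula for $\operatorname{Tr}\Gamma$ is immediate. By scaling and rotating, assume $G=1$ and

$$
W=\Sigma^{p/2}=\operatorname{diag}(w_1,\dots,w_d),\qquad\sum_jw_j=1.
$$

The optimality conditions for projection give $\Pi x=W(W+zI)^{-1}x$. Here $z=z(x)$ is the least $t\ge0$ for which

$$
h_x(t):=\sum_j\frac{w_jx_j^2}{(w_j+t)^2}\le R^2.
$$

Since $\frac{d}{dt}\frac{t}{w+t}=\frac{w}{(w+t)^2}$, the residual is

$$
x-\Pi x=\int_0^\infty\mathbf 1\{z>t\}\,W(W+tI)^{-2}x\,dt. \tag{10}
$$

Let $\phi(t)=\Pr(z>t)$. Condition (1) gives $\mathbb E|x_j|^q\le w_j^{q-1}$. By Markov's inequality, followed by Jensen's inequality with weights $w_j$,

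$$
\phi(t)\le R^{-q}\,\mathbb E\,h_x(t)^{q/2}\le R^{-q}\sum_j\Big(\frac{w_j}{w_j+t}\Big)^q.
$$

It follows that

$$
\int_0^\infty\phi(t)\,dt\le\frac{R^{-q}}{q-1},\qquad\phi(t)\le\frac{R^{-q}}t. \tag{11}
$$

Fix a unit vector $u$. Apply Hölder's inequality and (1) inside (10), and then Cauchy–Schwarz in $t$:

$$
\begin{aligned}
\big(\mathbb E\langle u,x-\Pi x\rangle\big)^2
&\le\Big(\int_0^\infty\phi(t)^{1/p}\,\|W^{1+1/p}(W+tI)^{-2}u\|_2\,dt\Big)^2\\
&\le\int_0^\infty\phi(t)\,dt\cdot\sum_ju_j^2\int_0^\infty\phi(t)^{1-2/q}\frac{w_j^{2+2/p}}{(w_j+t)^4}\,dt.
\end{aligned}\tag{12}
$$

Use (11) and substitute $t=w_jy$. The powers of $w_j$ cancel because $1/p+1/q=1$. Each inner integral is at most

$$
R^{2-q}\int_0^\infty\frac{y^{2/q-1}}{(1+y)^4}\,dy\le R^{2-q}\int_0^\infty\frac{y^{2/q-1}}{(1+y)^{1+2/q}}\,dy=\frac q2R^{2-q}.
$$

Thus (12) is at most $\frac{q}{2(q-1)}R^{2-2q}\le R^{2-2q}$, which proves (4).

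When $q=2$, each inner integral in (12) equals $1/3$. Moreover, $h_x(t)\le\|x\|_2^2/(4t)$, so $\int\phi=\mathbb Ez\le1/(4R^2)$. After undoing the scaling, the squared bias is at most $\operatorname{Tr}\Sigma/(12R^2)$.

The mean squared error is the sum of sampling variance, squared bias and noise. The sampling variance is at most $\operatorname{Tr}\Sigma/n$ because $\|\Pi x\|_2\le\|x\|_2$. The noise contributes $4R^2G^2/N^2$. Taking $R=N^{1/q}$ gives (5). For $q=2$, take $R^2=N/7$ and use $7/12+4/7<1.16$. ∎

## D Proof of Theorem 4

Assume $a=0$ and $\Sigma$ is diagonal. Put $K=\min(d,\lfloor N\rfloor)$ and

$$
\Lambda_0=\sum_{j\le K}\frac{\lambda_j}{j}\Big(\frac jN\Big)^{2/p}.
$$

For $k\le K$, the terms with $k/2<j\le k$ sum to at least $\frac14\lambda_k(k/N)^{2/p}$. Those with $k\le j<2k$ sum to at most $4\lambda_k(k/N)^{2/p}$. Consequently,

$$
\tfrac14\Lambda_0\le\sum_{b\ge0:\,2^b\le K}\lambda_{2^b}(2^b/N)^{2/p}\le4\Lambda_0,\qquad\lambda_{K+1}\le16\Lambda_0. \tag{13}
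$$

The last inequality uses that either $K=d$ or $K\ge N/2$.

**Upper bound.** Let $\Gamma$ be diagonal on the first $K$ coordinates, with entries

$$
\Gamma_j=\tfrac q2\,\lambda_j\,j\,(N/j)^{2/q}.
$$

Split these coordinates into blocks $\{j\le K:2^b\le j<2^{b+1}\}$. For each record, keep the longest initial run of blocks on which $\sum_jg_j^2/\Gamma_j\le1$, and set all other coordinates to zero. Release the average plus $\mathcal N(0,4\Gamma/N^2)$. This is $\mu$-GDP.

For $k\le K$, Minkowski's inequality gives

$$
\Big\|\sum_{j\le k}g_j^2/\Gamma_j\Big\|_{L_{q/2}}\le\frac2qN^{-2/q}\sum_{j\le k}j^{2/q-1}\le(k/N)^{2/q}.
$$

Block $b$ is therefore dropped with probability at most $2^{b+1}/N$. By Hölder's inequality and (1), its squared bias is at most $\lambda_{2^b}(2^{b+1}/N)^{2/p}$. The coordinates beyond $K$ contribute at most $\lambda_{K+1}$. By (13), the total squared bias is at most $C\Lambda_0$. The noise contributes $2q\Lambda_0$, and the sampling variance is at most $\sum_{j\le K}\lambda_j/n$.

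**Lower bound.** We use the score argument of [22] in its Fisher information form. Let $Y$ be a $\mu$-GDP function of $r$ independent samples $\zeta_i\sim\mathcal N(v,I_k)$. Its score is $s(Y)=\sum_i\mathbb E[\zeta_i-v\mid Y]$, so its Fisher information $J$ satisfies

$$
\operatorname{Tr}J=\mathbb E\|s(Y)\|_2^2=\sum_i\mathbb E\langle s(Y),\zeta_i-v\rangle.
$$

GDP bounds the $\chi^2$ divergence between neighboring output laws by its Gaussian value $e^{\mu^2}-1\le2\mu^2$ [16]. By joint convexity, the same bound holds between the law of $(\zeta_i,Y)$ and the product of its marginals. Under that product, $\langle s(Y),\zeta_i-v\rangle$ has mean zero and variance $\operatorname{Tr}J$. Cauchy–Schwarz gives $\operatorname{Tr}J\le r\sqrt{2\mu^2\operatorname{Tr}J}$, and hence $\operatorname{Tr}J\le2\mu^2r^2$.

Give the coordinates of $v$ independent cosine-squared priors on $[-k^{-1/2},k^{-1/2}]$. Then $\|v\|_2\le1$, and each prior has Fisher information $\pi^2k$. The van Trees inequality [23] states that

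$$
\mathbb E(\hat v_j-v_j)^2\ge\frac1{\mathbb EJ_{jj}+\pi^2k}. \tag{14}
$$

Summing over $j$ and using convexity of $x\mapsto1/x$,

$$
\mathbb E\|\hat v-v\|_2^2\ge\frac1{8+\pi^2}\qquad\text{whenever }\mu r\le2k. \tag{15}
$$

Now take the blocks $I_b=\{j:2^{b-1}<j\le2^b\}$ for $2^b\le K$. Put $k_b=|I_b|$ and $\nu_b=k_b/N$, so that $\sum_b\nu_b\le1$. Draw $v_b\in\mathbb R^{I_b}$ independently from the priors above. A record has type $b$ with probability $\nu_b$, and is then supported on $I_b$ and equal to

$$
\frac{\nu_b^{-1/q}\sqrt{\lambda_{2^b}}}{2\sqrt q}\,\zeta,\qquad\zeta\sim\mathcal N(v_b,I).
$$

With the remaining probability, the record is zero. Condition (1) holds because

$$
\mathbb E|\langle u,g\rangle|^q\le\sum_b\big(\lambda_{2^b}\|u_{I_b}\|_2^2\big)^{q/2}\le(u^\top\Sigma u)^{q/2}.
$$

The mean on $I_b$ is $\nu_b^{1/p}\sqrt{\lambda_{2^b}}\,v_b/(2\sqrt q)$. Condition on all types and on all records not of type $b$. These are independent of $v_b$. By Markov's inequality, the number $r$ of type-$b$ records satisfies $\mu r\le2k_b$ with probability at least $1/2$. By (15), block $b$ contributes at least $c\lambda_{2^b}\nu_b^{2/p}/q$ to the Bayes risk. Summing and using (13) gives $c\Lambda_0/q$.

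Finally, take $g=\Sigma^{1/2}\zeta/(2\sqrt q)$ with $\zeta\sim\mathcal N(v,I)$ and the prior on the first $K\le n$ coordinates of $v$. Since $J_{jj}\le n$, inequality (14) gives the lower bound $c\sum_{j\le K}\lambda_j/(qn)$. The larger of the two bounds is at least $c\Lambda(\Sigma)/q$. ∎

## E Proof of Theorem 5

Let $\bar g_t$ be the conditional mean of $\tilde g_t$ given the past. Applying (4) to the empirical law gives

$$
\|\bar g_t-\nabla f(\theta_t)\|_2\le b:=GR^{1-q}.
$$

The noise has conditional second moment at most $V:=4TR^2G^2/N^2$.

**(i)** We have $\|\bar g_t\|_2\le\|a_t\|_2+\sqrt{\operatorname{Tr}\Sigma_t}\le2G$. The choices of $R$ and $T$ give $b=GN^{-1/p}$ and $4G^2\le V$. For a minimizer $\theta^*$, convexity and nonexpansiveness of projection give

$$
\mathbb E\|\theta_{t+1}-\theta^*\|_2^2\le\mathbb E\|\theta_t-\theta^*\|_2^2-2\eta\big(\mathbb Ef(\theta_t)-f(\theta^*)-Db\big)+2\eta^2V.
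$$

Sum over $t$ and take $\eta=D/\sqrt{2VT}$. The excess loss of the average iterate is at most

$$
D\sqrt{2V/T}+Db=(2\sqrt2+1)DGN^{-1/p}.
$$

For optimality, take $d=1$ and $r=\lceil1/\mu\rceil\le n$. Let $r$ records be linear with common slope $\pm G(n/r)^{1/q}$, and let the others be zero. Both datasets satisfy (1) with $a=0$ and $\Sigma=G^2$. By group privacy [16], distinguishing them is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(2,1)$. On one of them, the expected excess loss is therefore at least $cDG(r/n)^{1/p}\ge cDGN^{-1/p}$.

**(ii)** Smoothness and $\eta\le1/\kappa$ give

$$
\begin{aligned}
\mathbb E[f(\theta_{t+1})\mid\text{past}]
&\le f(\theta_t)-\eta\langle\nabla f(\theta_t),\bar g_t\rangle+\tfrac\eta2\|\bar g_t\|_2^2+\tfrac{\kappa\eta^2}2V\\
&\le f(\theta_t)-\tfrac\eta2\|\nabla f(\theta_t)\|_2^2+\tfrac\eta2b^2+\tfrac{\kappa\eta^2}2V.
\end{aligned}
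$$

Summation proves the stated inequality. Put $y=\sqrt{\kappa\Delta}/(NG)$. Optimizing $\eta T$, with $T$ large enough that $\eta\le1/\kappa$, gives $G^2(4\sqrt2\,Ry+R^{2-2q})$. Take $R=y^{-1/(2q-1)}$. ∎

## F Proof of Corollary 2

We find a reference point from half of the data and apply Theorem 4 to the other half. Halving changes only constants, so we continue to write $n$ for the sample size. The first stage is a weighted form of the FriendlyCore filter [24], in the geometry used by [5].

Put $m=\mathbb Eg$, $G_1=\operatorname{Tr}\Sigma^{1/2}$, $y_i=\Sigma^{-1/4}g_i$ and $r=100\sqrt{G_1}$. Define

$$
w_i=\Big(\frac3n\,\#\{j:\|y_i-y_j\|_2\le r\}-2\Big)_+,\qquad W=\sum_iw_i,\qquad\bar y=\frac1W\sum_iw_iy_i,
$$

with $\bar y=0$ if $W=0$. Abort unless $W+\operatorname{Lap}(8/\varepsilon)\ge n/3$. Otherwise release

$$
\hat a=\Sigma^{1/4}\big(\bar y+\mathcal N(0,Cr^2N^{-2}I)\big).
$$

**Privacy.** Replacing a record changes $W$ by at most 4, and changes the measure $\sum_iw_i\delta_{y_i}$ by at most 5 in total mass. Any two points of positive weight in either dataset have a common neighbor among the unchanged records. They are therefore within distance $2r$.

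If both total weights are at least $n/4$, it follows that $\bar y$ changes by at most $40r/n$. The Laplace and Gaussian mechanisms then give $(\varepsilon,\delta)$-DP. Otherwise, both datasets abort with probability at least $1-\delta$.

**Accuracy.** Since $\mathbb E\|y_i-\mathbb Ey_i\|_2^2\le G_1$, with probability at least $0.99$ at least $0.95n$ points lie within $r/2$ of their mean. In that case $W\ge0.8n$, and the test passes with probability at least $0.99$.

Set $\lambda_*=G_1^2/N^2$, $\tilde\Sigma=\Sigma+\lambda_*I$ and $\xi_i=\tilde\Sigma^{-1/2}(g_i-m)$. Then

$$
\mathbb E\xi_i\xi_i^\top\preceq I,\qquad\mathbb E\|\xi_i\|_2^2\le\sum_j\frac{\lambda_j}{\lambda_j+\lambda_*}\le\frac{G_1}{2\sqrt{\lambda_*}}\le n.
$$

Symmetrization and contraction [17] give

$$
\mathbb E\sup_{u\in B_2}\frac1n\sum_i|\langle u,\xi_i\rangle|\le1+2\sqrt{\mathbb E\|\xi_1\|_2^2/n}\le3.
$$

This supremum bounds $\|\sum_iw_i\xi_i\|_2/n$ for all weights in $[0,1]$. In the same coordinates, the noise has second moment

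$$
Cr^2N^{-2}\operatorname{Tr}(\tilde\Sigma^{-1}\Sigma^{1/2})\le C.
$$

Thus $\|\tilde\Sigma^{-1/2}(\hat a-m)\|_2\le C$ with probability at least $0.95$. On this event, $P\in\mathcal P_q(\hat a,C\tilde\Sigma)$.

Apply Theorem 4 to the second half with $\mu=c\varepsilon/\sqrt{\ln(2/\delta)}$, which ensures $(\varepsilon,\delta)$-DP. Each record enters only one stage, so the whole procedure is $(\varepsilon,\delta)$-DP. Finally, $\Lambda(\tilde\Sigma)\le\Lambda(\Sigma)+2\lambda_*$, and Markov's inequality gives the claim. ∎

## G Proof of Theorem 6

Assume $a=0$ and $\Sigma$ is diagonal. Write $g=\Sigma^{1/2}\xi$ and $b=\Sigma^{1/2}\beta$, where $\|\beta\|_2\le1$. Put $A=M\Sigma^{1/2}$ and $h=\|A\|_F^2$. Let $\mathcal R$ be the worst-case mean squared error. If $h=0$, the release is independent of the data and $\mathcal R\ge\lambda_1$. Assume $h>0$.

**Loss from clipping.** Let $\zeta=(1,\zeta_2,\dots,\zeta_d)$, where the $\zeta_j$ are independent uniform signs. Then

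$$
\mathbb E\zeta\zeta^\top=I,\qquad\mathbb E\|A\zeta\|_2^2=h,\qquad\mathbb E\|A\zeta\|_2^4\le3h^2.
$$

By the Paley–Zygmund inequality, the event $E=\{\|A\zeta\|_2^2\ge h/2\}$ has probability at least $1/12$.

Put $\nu=\min(h/2,1)$. For $j\in\{1,2\}$, define $P_j$ as follows. With probability $\nu/16$, draw $\zeta$, and if $E$ occurs set $\xi=\beta+j\zeta/\sqrt\nu$. In all other cases set $\xi=0$. Both laws satisfy (1), because

$$
\mathbb E\xi\xi^\top\preceq\frac\nu{16}\Big(2\beta\beta^\top+\frac8\nu I\Big)\preceq I.
$$

On $E$, the vectors $A\zeta/\sqrt\nu$ and $2A\zeta/\sqrt\nu$ are clipped to the same point. The release therefore has the same law under $P_1$ and $P_2$. The first coordinates of their mean gradients differ by at least $\sqrt{\lambda_1\nu}/192$. Hence

$$
\mathcal R\ge c\lambda_1\min(h,1). \tag{16}
$$

This proves the theorem if $h\ge1/4$.

**Loss from noise.** If $h<1/4$, no $\xi\in B_2$ is clipped. Fix $k\le d$. There is a set $I\subset\{1,\dots,k\}$ of size at least $k/2$ on which the columns of $A$ have squared norm at most $2h/k$. Put

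$$
\tau^2=\min\Big\{\frac1k,\ \frac{k}{8hN^2}\Big\}.
$$

Consider the point masses at vectors $\xi$ with entries $\pm\tau$ on $I$ and zero elsewhere. They all satisfy (1).

Flipping one sign moves the mean of $Y$ by at most $2n\tau\sqrt{2h/k}\le1/\mu$, which is half a noise standard deviation. Under uniform signs, every estimator thus gets each sign wrong with probability at least $c$. Summing over $I$ gives

$$
\mathcal R\ge ck\lambda_k\tau^2\ge c\min\Big\{\lambda_k,\ \frac{k^2\lambda_k}{hN^2}\Big\}. \tag{17}
$$

If the first term attains the minimum, the claim follows. Otherwise, the geometric mean of (16) and (17) gives $\mathcal R\ge ck\sqrt{\lambda_1\lambda_k}/N$. ∎
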